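# The Cost of Division for Shallow SignReLU Networks: An Exact Dimension-Free Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ratio $f_1/f_2$ of kernel-induced functions can be approximated by two shallow networks followed by a division module. We determine what is lost when this module is removed. Let $f_1$ and $f_2=a-h$ be Barron functions on $[-1,1]^d$, where $|h|\le1<a$ and $h$ has Fourier mass at most $M$, with $M>a$. Each is approximated by $n$ neurons at the dimension-free rate $n^{-1/2}$. We prove that the critical exponent for their ratio is
$$
\gamma^*(a,M)=\frac12\,\frac{\int_1^a\big((t^2-1)(M^4-t^2)\big)^{-1/2}dt}{\int_1^M\big((t^2-1)(M^4-t^2)\big)^{-1/2}dt}.
$$
One hidden SignReLU layer attains every smaller exponent with a constant independent of $d$. Every larger exponent requires a constant exponential in $d$, even with unrestricted weights and a different activation in each neuron. A second hidden layer restores the exponent $1/2$. More generally, we characterize the exponents below $1/2$ for a composition $F\circ h$ by the analytic continuation of $F$. For conditional diffusion models with shallow reverse predictors, the excess Kullback–Leibler (KL) risk of a reverse step has critical exponent $2\gamma^*$ at every noise level.

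## 1 Introduction

Conditional densities, posterior means and the optimal reverse predictors of denoising diffusion probabilistic models (DDPMs) [8] are all quotients. Sun, Shen, Feng, Li, Zhao and Feng [16] study quotients $f_1/f_2$ in which both terms are kernel integrals. They approximate each term with one hidden layer and then apply the six-layer SignReLU division gate of [10]. They note that this depth is sufficient, without claiming that it is necessary.

We ask how much the gate contributes. *If one hidden layer approximates both $f_1$ and $f_2$ at the dimension-free rate $n^{-1/2}$, and $f_2$ stays away from zero, at what rate does one hidden layer approximate $f_1/f_2$?*

We use the SignReLU activation
$$
\sigma(t)=t\quad(t>0),\qquad \sigma(t)=\frac{t}{1+|t|}\quad(t\le0).
$$
Let $\mathcal{NN}(\mathcal W,\mathcal L)$ denote the networks with $\mathcal L$ hidden layers of width at most $\mathcal W$ and arbitrary real parameters. Our lower bounds hold for the larger class
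$$
\mathcal R_n=\Big\{\sum_{j=1}^n\psi_j(\omega_j\cdot x):\ \psi_j\in C(\mathbb R),\ \omega_j\in\mathbb R^d\Big\}\supset\mathcal{NN}(n,1).
$$

**Related work and background.** Barron [1] proved the rate $n^{-1/2}$. He also observed that it survives composition with a power series whose radius of convergence exceeds the Fourier mass of the inner function. This covers division when $a>M$. For $a<M$, Wiener's lemma still shows that each individual quotient is a Barron function, but gives no bound on its norm. Nikolski [12] studied this failure of norm control in Fourier algebras. The qualitative theory of functions that operate on such algebras is due to Helson, Kahane, Katznelson and Rudin [7].

Compositions of Barron functions can have exponentially large Barron norm [9], and there are many separations between one and two hidden layers [4, 6, 14]. Recent ones allow compact support and unrestricted weights [13, 19]. General methods for removing a layer give widths that are superpolynomial in the inverse accuracy [14, 17]. Dogariu and Bruna [5] prove superpolynomial width bounds for the scores of distributions generated by deep residual networks. Our question concerns a regime in which all norms stay bounded and the rate remains polynomial. To our knowledge, its exponent has not been determined for any $a<M$.

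**Our approach and scope.** The upper bound combines Barron's theorem with Walsh's approximation by bounded analytic functions [18]. The main work is the converse, which turns an accurate shallow network into a univariate polynomial that is accurate on $[-1,1]$ and controlled on a complex disc. We borrow symmetrization and composition with a fixed small function from complexity theory [11, 15]. We also use Riesz-type product measures, spherical harmonics as in [4], and a rank argument related to the Hermite method used in [5]. The new feature is that the conversion loses only an arbitrarily small power of $n$.

**Our contributions.**

- We find the critical exponent for ratios (Theorem 1).
- We prove a direct and inverse theorem for arbitrary outer functions (Theorem 2).
- We show that the loss persists for the uniform measure on the cube and disappears on the Euclidean ball (Proposition 3).
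- We find the critical exponent for the stepwise excess KL risk of shallow conditional DDPMs (Theorem 3).

## 2 Analysis of $\frac{f_1}{f_2}$-type functions with one hidden layer

Write $I=[-1,1]$ and $\Omega_d=I^d$. Following [1], let $\Gamma_d(M,L)$ consist of the real functions
$$
f(x)=\int e^{i\omega\cdot x}\,\nu(d\omega),\qquad \int d|\nu|\le M,\qquad \int|\omega|_1\,d|\nu|\le L .
$$
We call these two integrals the *mass* and the *moment*. Put
$$
\mathcal H_d(M,L)=\{h\in\Gamma_d(M,L):\ |h|\le1\text{ on }\Omega_d\}.
$$

The kernel-induced functions of [16] have the form $\int\sum_j\phi_j(x^TA_jy)g(y)\,dy$, with $g\in L^1$ and $\phi_j''$ bounded. After a cutoff, each profile satisfies $\int(1+|s|)|\hat\phi_j(s)|\,ds<\infty$. These functions therefore lie in $\Gamma_d(M,L)$ on the cube, with $M,L$ depending only on the profiles, $\|g\|_1$ and $\sup|x^TA_jy|$. A denominator with $0<c\le f_2\le C$ can be rescaled to $a-h$, where $|h|\le1$ and $a=(C+c)/(C-c)$.

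For $M>1$, let $u_M$ be the continuous function on $\mathbb C$ that equals $0$ on $I$, equals $1$ for $|z|\ge M$, and is harmonic in between. Thus $u_M(a)$ is the probability that planar Brownian motion started at the pole $a$ reaches the circle before the segment. Define
$$
\gamma^*=\gamma^*(a,M)=\tfrac12u_M(a).
$$
Appendix A.1 shows that this agrees with the formula in the abstract.

**Theorem 1.** *Let $1<a<M$.*

1. *For $0<\gamma<\gamma^*$ and $L>0$ there is $C=C(a,M,L,\gamma)$ with the following property. For all $d,n$, all $f_1\in\Gamma_d(M,L)$, all $f_2=a-h$ with $h\in\mathcal H_d(M,L)$, and every probability measure $\mu$ on $\Omega_d$, some $\phi\in\mathcal{NN}(n,1)$ satisfies*
$$
\|f_1/f_2-\phi\|_{L^2(\mu)}\le Cn^{-\gamma}.
$$
2. *For $\gamma>\gamma^*$ there are $L,D$ with the following property. For every large $n$ there are $d\le D\log n$, a smooth $h\in\mathcal H_d(M,L)$ and an absolutely continuous probability measure $\mu$ on $\Omega_d$ such that*
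$$
\|1/(a-h)-G\|_{L^2(\mu)}\ge n^{-\gamma}\qquad\text{for all }G\in\mathcal R_n .
$$
3. *With $\mathcal{NN}(n,2)$ in place of $\mathcal{NN}(n,1)$, part 1 holds with $\gamma=1/2$.*

**Remarks.** The factor $(1-t^2/M^4)^{-1/2}$ is increasing on $[1,M]$ and lies between $1$ and $(1-M^{-2})^{-1/2}$. Hence
$$
\sqrt{1-M^{-2}}\ \frac{\operatorname{arcosh}a}{2\operatorname{arcosh}M}\ \le\ \gamma^*\ \le\ \frac{\operatorname{arcosh}a}{2\operatorname{arcosh}M}.
$$
For example, $1\le f_2\le3$ and $M=10$ give $\gamma^*\approx0.22$.

If $\gamma>\gamma^*$ and $L$ is large enough, a bound $C_dn^{-\gamma}$ in part 1 forces $C_d\ge e^{cd}$ for large $d$. To see this, apply part 2 with an intermediate exponent and $n=\lfloor e^{d/D}\rfloor$, adding dummy variables.

Theorem 1 reflects a general correspondence between rates and analytic continuation.

**Theorem 2.** *Let $F:I\to\mathbb R$ be continuous, $M>1$ and $0<s\le1$. The following are equivalent.*

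- *(a) $F$ extends holomorphically to $\{u_M<s\}$.*
- *(b) For all $\gamma<s/2$ and $L>0$ there is $C$ such that, for all $d,n$, all $h\in\mathcal H_d(M,L)$ and all probability measures $\mu$ on $\Omega_d$,*
$$
\inf_{\phi\in\mathcal{NN}(n,1)}\|F\circ h-\phi\|_{L^2(\mu)}\le Cn^{-\gamma}.
$$
- *(c) Statement (b) holds with $\mathcal R_n$ in place of $\mathcal{NN}(n,1)$ and with constants $C_d\le e^{o(d)}$.*

The case $s=1$ is a converse to Barron's composition rule: all exponents below $1/2$ survive exactly when $F$ is analytic in $|z|<M$.

Both theorems rest on two propositions. The first is a form of Walsh's theorem [18].

**Proposition 1.** *Let $0<s<s_0\le1$, and let $F$ be holomorphic on $\{u_M<s_0\}$ and real on $I$. For every $T\ge1$ there is a real power series $g(z)=\sum g_jz^j$ such that*
$$
\max_I|F-g|\le CT^{-s},\qquad \sum_j(j+1)^k|g_j|M^j\le C_kT^{1-s}\quad(k\ge0).
$$
*The constants do not depend on $T$.*

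The second passes from networks to polynomials. Let $I_m=\{-1+2i/m:0\le i\le m\}$. We say that $F$ has *Taylor bound $\Theta$* if there are real numbers $F_j$ with
$$
|F_j|\le\Theta^{j+1},\qquad \Big|F(t)-\sum_{j<q}F_jt^j\Big|\le\Theta^{q+1}|t|^q\qquad(t\in I,\ q\ge0).
$$
By Cauchy's estimates, every continuous $F$ that is analytic near $0$ has some Taylor bound.

**Proposition 2.** *Fix $1<M'<M$, $0<\eta<1$ and $\Theta\ge1$, and put $k=\lceil2\log n/\log M'\rceil$. There are constants $L,D$ and, for every large $n$, an integer $m=m(n)$, a dimension $d\le D\log n$, a smooth $H\in\mathcal H_d(M,L)$ and an absolutely continuous probability measure $\mu$ on $\Omega_d$ with the following properties.*

1. *$m(n)$ divides $m(n+1)$ and tends to infinity. Every real polynomial $S$ of degree at most $2k$ satisfies $\max_I|S|\le n^\eta\max_{I_m}|S|$.*
2. *Let $F:I\to[-\Theta,\Theta]$ be continuous and $n^{-1/2}\le\varepsilon\le1$. If $\|F\circ H-G\|_{L^2(\mu)}\le\varepsilon$ for some $G\in\mathcal R_n$, then some real polynomial $P$ of degree at most $k$ satisfies*
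$$
\max_{I_m}|P-F|\le\varepsilon n^{\eta},\qquad \max_{|z|\le M'}|P(z)|\le n^{1/2+\eta}.
$$
3. *If $F$ also has Taylor bound $\Theta$, the last bound improves to $\varepsilon n^{1/2+\eta}$.*

**Sketch proof of Theorem 1.** Apply Proposition 1 to $F(t)=1/(a-t)$ with $T=\sqrt n$. Replacing $F$ by $g$ costs $T^{-s}$, and approximating $f_1g(h)$ costs $T^{1-s}/\sqrt n$. Both equal $n^{-s/2}$.

Conversely, Proposition 2 turns a network with error $\varepsilon$ into the polynomial $1-(a-z)P(z)$. Up to small powers of $n$, this polynomial is bounded by $\varepsilon$ on $I$ and by $\varepsilon\sqrt n$ on the disc. It equals $1$ at $z=a$, so $\varepsilon$ cannot be much smaller than $n^{-u_M(a)/2}$. Complete proofs are in Appendix A.

The next result describes the roles of the measure and the domain.

**Proposition 3.** *Let $a>1$.*

1. *For all large $M$, the conclusion of Theorem 1(2) holds with $\mu$ uniform on $\Omega_d$ and $\gamma=C(a)/\log M$. Thus the critical exponent for the uniform measure also has order $1/\log M$.*
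2. *If $\Omega_d$ is replaced by the Euclidean unit ball and $|\omega|_1$ by $|\omega|_2$, then Theorem 1(1) holds for every $\gamma<1/2$.*

## 3 Error analysis of conditional diffusion models

### 3.1 Problem formulation

Let the side information $X\in\Omega_d$ have an arbitrary law $\mu$. The response $Y\in\Omega_\ell$ has a fixed dimension $\ell$.

**Assumption 1.** The conditional density is $q_0(y\mid x)=f(x,y)/\int_{\Omega_\ell}f(x,y')\,dy'$, where $f=a-h$ and $h\in\mathcal H_{d+\ell}(M,L)$.

**The forward process.** Fix a schedule $\beta_t\in(0,1)$ and put $\alpha_t=\prod_{j\le t}(1-\beta_j)$. The DDPM chain started at $Y$ satisfies $Z_t=\sqrt{\alpha_t}\,Y+\sqrt{1-\alpha_t}\,\epsilon_t$, where $\epsilon_t$ is standard Gaussian and independent of $(X,Y)$.

**The backward process.** At a step $t\ge2$, the model uses the kernel $\mathcal N(\phi(x,z),v_t\mathbf I_\ell)$ with a prescribed $v_t>0$. Its term in the variational objective is
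$$
\mathbb E\,D_{KL}\big(q(z_{t-1}\mid Z_t,Y)\,\big\|\,\mathcal N(\phi(X,Z_t),v_t\mathbf I_\ell)\big).
$$
This term is minimized by the Bayes predictor
$$
f_\rho(x,z)=\frac{(1-\alpha_{t-1})\sqrt{1-\beta_t}}{1-\alpha_t}\,z+\frac{\sqrt{\alpha_{t-1}}\,\beta_t}{1-\alpha_t}\,\mathbb E[Y\mid X=x,Z_t=z].
$$
The excess over the minimum is $\mathcal E_t(\phi)=(2v_t)^{-1}\mathbb E|\phi(X,Z_t)-f_\rho(X,Z_t)|^2$.

### 3.2 Excess KL risk

**Theorem 3.** *Fix $1<a<M$, $\ell$, the schedule and $t\ge2$. The constants below are independent of $d,n,\mu$ and $h$.*

1. *Under Assumption 1, for $\gamma<\gamma^*$ some $\phi\in\mathcal{NN}(n,1)$ has $\mathcal E_t(\phi)\le Cn^{-2\gamma}$.*
2. *For $\gamma>\gamma^*$ there are $L,D$ such that, for every large $n$, some model satisfying Assumption 1 with $d\le D\log n$ has $\mathcal E_t(\phi)\ge n^{-2\gamma}$ for every $\phi$ with coordinates in $\mathcal R_n$.*
3. *Under Assumption 1, some $\phi\in\mathcal{NN}(n,2)$ has $\mathcal E_t(\phi)\le C(1+\log n)^{2\ell+2}/n$.*

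**Sketch proof of Theorem 3.** By Bayes' rule, the predictor at each fixed $z$ is a ratio of the type in Theorem 1. Its dependence on $z$ costs only logarithmic factors. For the lower bound, we couple $Y$ weakly to the function $H$ of Proposition 2. This keeps the pole close to $a$ for every $z$. Appendix B gives the details.

## 4 Conclusion

Removing the division module lowers the dimension-free exponent from $1/2$ to $u_M(a)/2$, and one further hidden layer recovers it. The same harmonic measure governs general compositions and conditional reverse predictors.

We have not determined the behaviour at $\gamma=\gamma^*$, the exact exponent for the uniform measure, or the exponent for one prescribed moment bound $L$. Theorem 3 concerns the terms of the training objective. It gives no lower bound on the divergence of the final generated law, which is produced by a composition of many networks.

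## Appendix A. Analysis of $\frac{f_1}{f_2}$-type functions

### A.1 Tools

**Barron's theorem** [1, Theorem 1]. Let $K\ni0$ be bounded, let $f=\int e^{i\omega\cdot x}d\nu$ be real on $K$, and put $V=\int\sup_{x\in K}|\omega\cdot x|\,d|\nu|$. For every probability measure $\mu$ on $K$, the function $f-f(0)$ is within $2V/\sqrt n$ in $L^2(\mu)$ of a combination of $n$ units with any given bounded sigmoidal activation. The absolute sum of the coefficients can be taken at most $2V$.

The function $\sigma(t+1)-\sigma(t)$ is sigmoidal with values in $[0,1]$. Hence, for $n\ge2$, some $\phi\in\mathcal{NN}(n,1)$ satisfies
$$
\|f-\phi\|_{L^2(\mu)}\le4V/\sqrt n,\qquad \sup_{\mathbb R^d}|\phi|\le|f(0)|+2V. \tag{1}
$$
On the cube, $V$ is the moment. Convolution of measures gives
$$
\Gamma_d(M_1,L_1)\cdot\Gamma_d(M_2,L_2)\subset\Gamma_d(M_1M_2,\,M_1L_2+M_2L_1). \tag{2}
$$

**The Coppersmith–Rivlin inequality** [3]. There is an absolute constant $C$ such that every real polynomial $S$ of degree $j\le m$ satisfies
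$$
\max_I|S|\le Ce^{Cj^2/m}\max_{I_m}|S|. \tag{3}
$$

**The function $u_M$.** We use standard potential theory [2]. If a polynomial satisfies $|S|\le\kappa_0$ on $I$ and $|S|\le\kappa_1$ on $|z|=M$, the two-constants theorem gives
$$
|S(z)|\le\kappa_0^{1-u_M(z)}\kappa_1^{u_M(z)}\qquad(|z|\le M). \tag{4}
$$
For $1<M<M_1$, the maximum principle gives $u_{M_1}(z)\ge\log|z|/\log M_1$ on $1\le|z|\le M_1$, and then
$$
\frac{\log M}{\log M_1}\,u_M\le u_{M_1}\le u_M. \tag{5}
$$
The slit disc is conformally an annulus, so each level set $\{u_M=s\}$, $0<s<1$, is an analytic Jordan curve around $I$.

Finally, consider the differential $dt/\sqrt{(t^2-1)(M^4-t^2)}$ on the slit disc. It is purely imaginary along $I$. It is also purely imaginary along $|t|=M$, where the radicand equals $t^2|t^2-1|^2$. The real part of its integral from $1$ is therefore single-valued, harmonic, zero on $I$ and constant on the circle. Normalizing it gives the formula in the abstract.

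### A.2 Proof of Proposition 1 and of the upper bounds

Choose $s'\in(s,s_0)$. By (5), there is $M_1>M$ such that $u=u_{M_1}$ satisfies $\{u\le s'\}\subset\{u_M<s_0\}$. The function $1-u$ is the Green potential of a finite positive measure $\lambda$ on $I$:
$$
u(z)-1=\int\log|\mathfrak b_t(z)|\,\lambda(dt),\qquad \mathfrak b_t(z)=\frac{M_1(z-t)}{M_1^2-tz}.
$$
Let $\mathcal B_N$ be a product of $N$ such factors, with zeros in $I$ whose empirical measures converge to $\lambda/\lambda(I)$. Put $\tau=N/\lambda(I)$. Then $\log|\mathcal B_N|=\tau(u-1)+o(\tau)$ locally uniformly on the slit disc. The maximum principle on small level curves gives $\max_I|\mathcal B_N|\le e^{-\tau+o(\tau)}$. Also $|\mathcal B_N|=1$ on $|z|=M_1$.

The function
$$
g(z)=\frac1{2\pi i}\oint_{u=s'}\frac{F(\zeta)}{\zeta-z}\Big(1-\frac{\mathcal B_N(z)}{\mathcal B_N(\zeta)}\Big)d\zeta
$$
is holomorphic on $|z|\le M_1$. Cauchy's formula gives $|F-g|\le e^{-s'\tau+o(\tau)}$ on $I$. On $|z|=M_1$ we have $|g|\le e^{(1-s')\tau+o(\tau)}$. Choose $N$ with $e^\tau\asymp T$. Then $\max_I|F-g|\le CT^{-s}$ and $|g_j|\le CT^{1-s}M_1^{-j}$. Taking real parts of the coefficients proves Proposition 1. ∎

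**Proof of Theorem 1(1) and of (a)⇒(b) in Theorem 2.** Apply Proposition 1 with exponent $2\gamma$ and $T=\sqrt n$. By (2), $f_1h^j$ has moment at most $(j+1)M^jL$. Thus $f_1g(h)$ has moment at most $Cn^{1/2-\gamma}$, and it differs from $f_1F(h)$ by at most $Cn^{-\gamma}$ on the cube. Now apply (1). For Theorem 2 take $f_1=1$. For Theorem 1 take $F(z)=1/(a-z)$, which is holomorphic on $\{u_M<2\gamma^*\}$. ∎

**Proof of Theorem 1(3).** By (1), there are networks $\tilde f_1,\tilde f_2$ of width $\lfloor n/2\rfloor$ that approximate $f_1,f_2$ within $Cn^{-1/2}$ and are bounded by $C(a,M,L)$. Fix $\Psi\in C_c^\infty(\mathbb R^2)$ equal to $v_1/v_2$ on $[-M,M]\times[a-1,a+1]$. Since $\Psi$ is Lipschitz, $\Psi(\tilde f_1,\tilde f_2)$ is within $Cn^{-1/2}$ of $f_1/f_2$. Applying (1) to $\Psi$ under the law of $(\tilde f_1,\tilde f_2)$ supplies the second layer. ∎

### A.3 An inequality for sums of ridge functions

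The torus $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries normalized Haar measure. Fix positive integers $B,b$, and put $d=b(2B+2)$ and $R=2\pi B^2$.

Let $\mu^0$ be the law on $\Omega_d$ of independent vectors $x_1,x_1',\dots,x_b,x_b'$. Here $x_j$ is uniform on the shell $\{1/2\le|x|_2\le1\}\subset\mathbb R^{B+2}$, and $x_j'$ is uniform on $\Omega_B$. A bar denotes the first $B$ coordinates. Set
$$
\theta_j=R\bar x_j-\pi x_j'\in\mathbb T^B .
$$
Under $\mu^0$, the vector $(\theta_1,\dots,\theta_b)$ is exactly uniform on $\mathbb T^{Bb}$.

**Lemma 1.** *Let $\Lambda\ge1$, and let $w:\mathbb T^B\to\mathbb C$ be smooth, with $|\hat w(\xi)|\le1$ and $|\xi|_\infty|\hat w(\xi)|\le\Lambda$ for all $\xi$. Put $W=\prod_{j\le b}w(\theta_j)$. For every $G\in\mathcal R_n$ and every absolutely convergent sum $G_0=\sum_l\kappa_l\chi_l$ of exponentials $\chi_l=e^{i\omega_l\cdot(x,x')}$,*
$$
\Big|\int GW\,d\mu^0\Big|\le(14\Lambda B^3)^b\Big(\sqrt n\,\|G-G_0\|_{L^2(\mu^0)}+\sum_l|\kappa_l|\Big).
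$$

*Proof.* Write $x_j=r_j\zeta_j$ with $\zeta_j\in S^{B+1}$. By Jensen's inequality, it suffices to prove the bound conditionally on the radii.

Regard a function of $(\zeta,x')$ as the kernel of an operator from $L^2(x')$ to $L^2(\zeta)$. Its Hilbert–Schmidt norm is its $L^2$ norm. For $\mathbf k\in\mathbb N_0^b$, let $\Pi_{\mathbf k}$ project onto the spherical harmonics of degree $k_j$ in each $\zeta_j$.

*Trace norms.* For fixed $x'$, a ridge function is invariant under the rotations of each $\zeta_j$ that fix the corresponding block of its direction. In the range of $\Pi_{\mathbf k}$, all functions with this invariance are multiples of one product of zonal harmonics. That product does not depend on $x'$. Hence $\Pi_{\mathbf k}G$ has rank at most $n$.

Let $P_{\mathbf k}$ be the orthogonal projection onto its range, so that $\Pi_{\mathbf k}G=P_{\mathbf k}(G-G_0)+P_{\mathbf k}G_0$. Each $\chi_l$ has rank one and norm one. Therefore
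$$
\|\Pi_{\mathbf k}G\|_{\rm tr}\le\sqrt n\,\|\Pi_{\mathbf k}(G-G_0)\|_2+\sum_l|\kappa_l|\,\|\Pi_{\mathbf k}\chi_l\|_2 .
$$
Minkowski's inequality and Parseval's identity give
$$
\Big(\sum_{\mathbf k}\|\Pi_{\mathbf k}G\|_{\rm tr}^2\Big)^{1/2}\le\sqrt n\,\|G-G_0\|_2+\sum_l|\kappa_l|. \tag{6}
$$

*Operator norms.* Identify $\Omega_B$ with $\mathbb T^B$ by $x'\mapsto\pi x'$. Then $W$ is the tensor product of the operators $T_jf(\zeta)=(w*f)(Rr_j\bar\zeta)$.

The first $B$ coordinates of a uniform point on $S^{B+1}$ are uniform in the unit ball. So $Rr_j\bar\zeta$ is uniform in a ball of radius $\varrho\ge\pi B^2$. Cubes of side $2\pi$ centred at the points of a translate of $2\pi\mathbb Z^B$ in this ball lie in the ball of radius $\varrho+\pi\sqrt B$. Consequently, the density of $Rr_j\bar\zeta$ on $\mathbb T^B$ is at most $(1+B^{-3/2})^B\le e$. By Plancherel's theorem,
$$
\|T_jf\|_2^2\le e\|f\|_2^2,\qquad \|\nabla_{S}T_jf\|_2^2\le eR^2B\Lambda^2\|f\|_2^2 .
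$$
Harmonics of degree $k$ have Laplace eigenvalue $k(k+B)\ge k^2$. Thus
$$
\sum_{k\ge0}\|\Pi_kT_j\|_{\rm op}^2\le e\Big(1+\frac{\pi^2}6R^2B\Lambda^2\Big)\le(14\Lambda B^3)^2 .
$$
Taking tensor products gives $\sum_{\mathbf k}\|\Pi_{\mathbf k}W\|_{\rm op}^2\le(14\Lambda B^3)^{2b}$. The integral of $GW$ has modulus at most $\sum_{\mathbf k}\|\Pi_{\mathbf k}G\|_{\rm tr}\|\Pi_{\mathbf k}W\|_{\rm op}$. Cauchy–Schwarz and (6) finish the proof. ∎

### A.4 A building block for the denominator

**Lemma 2.** *Let $1<M'<M$. There are an integer $p$, a constant $\Lambda\ge1$, a smooth $h_0:\mathbb T^p\to I$ and smooth probability densities $w_1,w_{-1}$ on $\mathbb T^p$ such that:*

1. *$\int h_0=0$ and $\sum_\xi|\hat h_0(\xi)|\le M$;*
2. *$h_0=\pm1$ on the support of $w_{\pm1}$;*
3. *$w_t=\frac{1+t}2w_1+\frac{1-t}2w_{-1}$ satisfies $|\hat w_t(\xi)|\le1$ and $|\xi|_\infty|\hat w_t(\xi)|\le\Lambda$ for all $\xi$ and all complex $|t|\le M'$.*

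*Proof.* Choose an even $r\ge4$ with $r/(r-2)<M/M'$. Then choose $N$ such that $M_0=(r/(r-2))^N$ lies in $[M',M)$.

*A discrete construction.* For $v\in\{\pm1\}^{r-1}$, put $v_r=-v_1\cdots v_{r-1}$ and
$$
g_r(v)=\frac{v_1+\dots+v_r}{r-2}.
$$
The list $v_1,\dots,v_r$ has an odd number of negative entries, so $|g_r|\le1$. Also $g_r(-v)=-g_r(v)$.

Let $U$ be uniform on the $r$ points for which this list has exactly one negative entry. Then $g_r(U)=1$, and
$$
\mathbb E\prod_{i\in S}U_i=1-2|S|/r\qquad(S\subset\{1,\dots,r-1\}).
$$
For odd $|S|$, this has modulus at most $1-2/r$.

Put $p=N(r-1)$ and $g(v^1,\dots,v^N)=\prod_lg_r(v^l)$. This multilinear polynomial has no constant term, and its coefficients have absolute sum $M_0$. Let $\pi_{\pm1}$ be the law of $(\epsilon_1U^1,\dots,\epsilon_NU^N)$. Here the $U^l$ are independent copies of $U$, and the signs are independent of them and uniform subject to $\prod\epsilon_l=\pm1$. Then $g=\pm1$ on the support of $\pi_{\pm1}$.

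Consider the Walsh coefficient of $\pi_t=\frac{1+t}2\pi_1+\frac{1-t}2\pi_{-1}$ at $(S_1,\dots,S_N)$. It equals $\prod_l(1-2|S_l|/r)$ if all $|S_l|$ are even, $t$ times this product if all are odd, and zero otherwise. Its modulus is therefore at most $1$ when $|t|\le M_0$.

*Passage to the torus.* Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $I$ and supported in $[-2,2]$. For small $\delta$, define periodically
$$
\varphi(\theta)=\cos\theta+(1-\cos\theta)\chi(\theta/\delta)-(1+\cos\theta)\chi((\theta-\pi)/\delta).
$$
Then $|\varphi|\le1$, $\varphi(\theta+\pi)=-\varphi(\theta)$, and $\varphi=1$ on $[-\delta,\delta]$. Since $\|\varphi-\cos\|_{C^1}=O(\delta)$, we have $\sum|\hat\varphi|\le1+O(\delta)$.

Set $h_0(\theta)=g(\varphi(\theta_1),\dots,\varphi(\theta_p))$. Multilinearity gives $|h_0|\le1$ and $\int h_0=0$. The mass is at most $M_0(1+O(\delta))^p$, which is below $M$ for small $\delta$.

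Let $\rho$ be a smooth probability density supported in $[-\delta,\delta]$. Define $w_{\pm1}$ as the density of the vector with entries $\frac\pi2(1-v_i)+\upsilon_i$, where $v\sim\pi_{\pm1}$ and the $\upsilon_i\sim\rho$ are independent. Property 2 follows. Moreover, $\hat w_t(\xi)$ is the Walsh coefficient of $\pi_t$ at $\xi\bmod2$, multiplied by $\prod_i\hat\rho(\xi_i)$. This gives property 3 with $\Lambda=\max(1,\|\rho'\|_1)$. ∎

### A.5 Proof of Proposition 2

**Parameters.** Take $p,\Lambda,h_0,w_t$ from Lemma 2. Put $\eta'=\eta/8$ and $q=\lceil\eta'\log n/\log(\Theta M)\rceil$. Both $k$ and $q$ have order $\log n$. We can therefore fix $A$ so large that, for large $n$ and $m\ge A\log n$,
$$
2k\le m,\qquad e^{4k^2/m}\le n^{\eta'},\qquad \Theta(2\Theta^2q/m)^{q/2}\le1/n, \tag{7}
$$
and the factor in (3) for degree $2k$ is at most $n^\eta$.

Next fix an integer $J$ so large that $B=Jp$ satisfies $(14\Lambda B^3)^{2A/J}\le e^{\eta'}$. Let $m$ be the least number of the form $J2^i$ with $m\ge A\log n$, and put $b=m/J$. This proves part 1. For large $n$ we have $m\le2A\log n$, so
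$$
(14\Lambda B^3)^b\le n^{\eta'},\qquad d=b(2B+2)\le8pA\log n. \tag{8}
$$

**The function and the measure.** In the setting of A.3, split each $\theta_j$ into $J$ groups of $p$ coordinates. Call the resulting groups $\theta^{(1)},\dots,\theta^{(m)}$, and define
$$
H=\frac1m\sum_{i=1}^mh_0(\theta^{(i)}).
$$
Then $H\in\mathcal H_d(M,L)$ with $L=(R+\pi)\sum_\xi|\xi|_1|\hat h_0(\xi)|$, which does not depend on $n$.

For $v\in\{\pm1\}^m$, the measure $\mu_v=\prod_iw_{v_i}(\theta^{(i)})\,\mu^0$ is a probability measure under which $H=m^{-1}\sum v_i$ almost surely. For $t\in I_m$, let $\mu^{[t]}$ be the average of $\mu_v$ over the vectors $v$ with mean $t$. Set
$$
\mu=\frac1{m+2}\Big(\mu^0+\sum_{t\in I_m}\mu^{[t]}\Big).
$$
If $F,G,\varepsilon$ are as in part 2, then
$$
\|G-F\circ H\|_{L^2(\mu^0)}\le\sqrt{m+2}\,\varepsilon,\qquad \Big|\int G\,d\mu^{[t]}-F(t)\Big|\le\sqrt{m+2}\,\varepsilon\quad(t\in I_m). \tag{9}
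$$

**A bound on the disc.** Expand $\int G\,d\mu_v=\sum_S\hat G_S\prod_{i\in S}v_i$, and put $c_j=\sum_{|S|=j}\hat G_S$. Since $w_t$ is affine in $t$,
$$
\Phi(t):=\int G\prod_{i=1}^mw_t(\theta^{(i)})\,d\mu^0=\sum_{j=0}^mc_jt^j .
$$
Let $\Phi^*=\max_{|t|\le M'}|\Phi(t)|$, so that $|c_j|\le\Phi^*M'^{-j}$. For $|t|\le M'$, the function $w=w_t^{\otimes J}$ satisfies the hypotheses of Lemma 1 with the same $\Lambda$. Taking $G_0=0$ and using (8) and (9), we obtain for large $n$
$$
\Phi^*\le n^{\eta'}\sqrt n\,(\Theta+\sqrt{m+2})\le n^{1/2+2\eta'}\le n. \tag{10}
$$

Suppose that $F$ also has Taylor bound $\Theta$. Take $G_0=\sum_{j<q}F_jH^j$. Its mass is at most $q\Theta(\Theta M)^q=n^{\eta'+o(1)}$. Under $\mu^0$, $H$ is an average of $m$ independent centred variables with values in $I$. Hoeffding's inequality gives $\int H^{2q}d\mu^0\le(2q/m)^q$ for $q\ge2$. By (7), $\|F\circ H-G_0\|_{L^2(\mu^0)}\le1/n$. Since $\varepsilon\sqrt n\ge1$, Lemma 1 now yields
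$$
\Phi^*\le n^{\eta'}\Big(\sqrt n\big(\sqrt{m+2}\,\varepsilon+1/n\big)+n^{\eta'+o(1)}\Big)\le\varepsilon n^{1/2+3\eta'}. \tag{11}
$$

**Symmetrization.** For $t\in I_m$ and $|S|=j$, let $K_j(t)$ be the average of $\prod_{i\in S}v_i$ over the vectors with mean $t$. Then $|K_j(t)|\le1$ and
$$
\int G\,d\mu^{[t]}=\sum_jc_jK_j(t).
$$
Multiplying the monomial by $\sum_iv_i$ and averaging gives
$$
(m-j)K_{j+1}(t)=mtK_j(t)-jK_{j-1}(t),\qquad K_0=1,\quad K_1=t .
$$
This recurrence extends $K_j$ to a real polynomial of degree $j$. By induction and (7), for $j\le k$ and $|z|\le M'$,
$$
|K_j(z)|\le\Big(\frac{m+k}{m-k}\,M'\Big)^j\le e^{4k^2/m}M'^j\le n^{\eta'}M'^j .
$$

Define $P=\sum_{j\le k}c_jK_j$. By (10) and the choice of $k$, the omitted terms are at most $\Phi^*M'^{-k}/(M'-1)=O(1/n)$ on $I_m$. Together with (9), this gives $\max_{I_m}|P-F|\le\varepsilon n^\eta$. On the disc, $|P|\le(k+1)n^{\eta'}\Phi^*$. Thus (10) proves part 2 and (11) proves part 3. All thresholds for $n$ depend only on $M,M',\eta,\Theta$. ∎

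### A.6 Proof of the lower bounds in Theorems 1 and 2

**Proof of Theorem 1(2).** We may assume $\gamma<1/2$. By (5), we can choose $a<a_1<M'<M$ and $\eta>0$ with
$$
\tfrac12u_{M'}(a_1)+2\eta<\gamma .
$$
For every $a'\in[a,a_1]$, the function $F(t)=1/(a'-t)$ has Taylor bound $\Theta=\max(1,1/(a-1))$. Take $H,\mu$ from Proposition 2. We claim that, for large $n$,
$$
\|1/(a'-H)-G\|_{L^2(\mu)}>n^{-\gamma}\qquad\text{for all }a'\in[a,a_1]\text{ and }G\in\mathcal R_n. \tag{12}
$$

Otherwise, Proposition 2 with $\varepsilon=n^{-\gamma}$ provides a polynomial $P$. Put $S(z)=1-(a'-z)P(z)$. On $I_m$ we have $S=(a'-t)(F-P)$, so $|S|\le2M\varepsilon n^{2\eta}$ on $I$. On $|z|=M'$ we have $|S|\le3M\varepsilon n^{1/2+2\eta}$. By (4),
$$
1=S(a')\le3M\,n^{-\gamma+2\eta+u_{M'}(a_1)/2}.
$$
The right side tends to zero. This contradiction proves (12). ∎

**Completion of the proof of Theorem 2.** The implication (b)⇒(c) is immediate. Assume (c), and fix $0<\gamma<s/2$, $1<M'<M$, $0<\eta<\gamma/2$ and $\Theta\ge\max(1,\|F\|_\infty)$.

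The dimensions in Proposition 2 are $O(\log n)$, so the constants in (c) are at most $n^{o(1)}$. Using (c) with a slightly larger exponent, we may therefore apply the proposition with $\varepsilon=n^{-\gamma}$ for all large $n$. Let $P_n$ be the resulting polynomials.

Since $I_{m(n)}\subset I_{m(2n)}$, parts 1 and 2 bound $P_{2n}-P_n$ by $Cn^{2\eta-\gamma}$ on $I$ and by $Cn^{1/2+\eta}$ on the disc. By (4),
$$
|P_{2n}(z)-P_n(z)|\le Cn^{2\eta-\gamma+(\gamma+1/2)u_{M'}(z)} .
$$
Along powers of two, $P_n$ thus converges uniformly on a neighbourhood of $I$. The limit equals $F$ on the dense union of the grids, and hence on $I$. So $F$ is analytic near $I$ and has some Taylor bound.

Repeat the argument with this Taylor bound as $\Theta$. Part 3 improves the estimate to
$$
|P_{2n}(z)-P_n(z)|\le Cn^{2\eta-\gamma+u_{M'}(z)/2}.
$$
Hence $F$ extends holomorphically to $\{u_{M'}<2\gamma-4\eta\}$. As $\eta\downarrow0$, $M'\uparrow M$ and $\gamma\uparrow s/2$, these domains increase to $\{u_M<s\}$, by (5). ∎

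### A.7 Proof of Proposition 3

**Part 1.** Choose a power of two $N\in(M^2,2M^2]$. The Rudin–Shapiro polynomial $Q_N$ has $N$ coefficients equal to $\pm1$ and satisfies $|Q_N|\le\sqrt{2N}$ on the unit circle. Put
$$
h_0(\theta)=(2N)^{-1/2}\operatorname{Re}\big(e^{i\theta}Q_N(e^{2i\theta})\big).
$$
Then $|h_0|\le1$ and $h_0(\theta+\pi)=-h_0(\theta)$. There are $2N$ nonzero Fourier coefficients, each of modulus $(8N)^{-1/2}$, at frequencies $|\xi|<2N$. So the mass is at most $M$, and $\int h_0^2=1/4$.

Use A.3 with $B=4$ and $b=\lceil\log n/\log N\rceil$. Let $H$ be the average, and $W$ the product, of the values of $h_0$ at the $m=4b$ angles. Then $H\in\mathcal H_{10b}(M,L)$ with $L$ independent of $n$. By the symmetry of $h_0$,
$$
\int\frac{W}{a-H}\,d\mu^0=\int_0^\infty e^{-as}\Big(\int h_0\sinh\frac{sh_0}m\Big)^mds\ge\frac{m!}{(4m)^ma^{m+1}}\ge\frac{(4ea)^{-4b}}a .
$$

Let $G\in\mathcal R_n$ have error at most $1$ in $L^2(\mu^0)$, so that $\|G\|_{L^2(\mu^0)}\le a/(a-1)$. Lemma 1 with $w=(8N)^2h_0^{\otimes4}$, $\Lambda=2N$ and $G_0=0$ gives
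$$
\Big|\int GW\,d\mu^0\Big|\le\frac a{a-1}\sqrt n\,(28/N)^b\le\frac a{a-1}(28/M)^b .
$$
If $M>56(4ea)^4$ and $n$ is large, this is less than half of the preceding lower bound. Since $|W|\le1$, every $G\in\mathcal R_n$ has error at least $(4ea)^{-4b}/(2a)$ in $L^2(\mu^0)$.

The uniform measure dominates $c^b\mu^0$, where $c>0$ is the fraction of $\Omega_6$ occupied by the shell. Its error is therefore at least $e^{-C'(a)b}\ge n^{-C(a)/\log M}$.

**Part 2.** Put $\Theta=\max(1,2/(a-1))$. Fix $0<\eta\le1/(2\Theta)$ and $r=\lceil4L^2/\eta^2\rceil$. If $\nu$ represents $h$, the matrix $\Sigma=\int_{\omega\ne0}\omega\omega^T|\omega|_2^{-1}d|\nu|$ has trace at most $L$. Let $\Pi$ project onto the span $E$ of its leading $\min(r,d)$ eigenvectors. For $|x|_2\le1$ and $v=x-\Pi x$,
$$
|h(x)-h(\Pi x)|\le\int|\omega\cdot v|\,d|\nu|\le(L\,v^T\Sigma v)^{1/2}\le L/\sqrt r\le\eta/2 .
$$

Mollify $h|_E$ with a kernel supported in the ball of radius $\eta/(2L)$, and call the result $\tilde h$. Since $h$ is $L$-Lipschitz, the difference $\Delta=h-\tilde h\circ\Pi$ satisfies $|\Delta|\le\eta$ on the unit ball. Its mass is at most $2M$ and its moment is at most $2L$.

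On the ball of radius $1+\eta/(2L)$ in $E$, we have $a-\tilde h\ge1/\Theta$. The derivatives of $\tilde h$ are bounded independently of $d$. After a smooth cutoff, $(a-\tilde h)^{-j-1}$ thus has $C^{r+2}$ norm at most $C(j+1)^{r+2}\Theta^j$. Its mass and moment obey a bound of the same form.

Truncate the series
$$
f_1/f_2=\sum_{j\ge0}f_1\Delta^j(a-\tilde h\circ\Pi)^{-j-1}
$$
at $j<q$. The error is at most $C(\Theta\eta)^q$, and by (2) the moment is at most $C(8M\Theta)^q$. Take $q=\lfloor(\frac12-\gamma)\log n/\log(8M\Theta)\rfloor$. If the fixed number $\eta$ is small enough, the truncation error is $O(n^{-\gamma})$. Applying (1) finishes the proof. ∎

## Appendix B. Proof of Theorem 3

Let $\pi_z$ be the probability measure on $\Omega_\ell$ with density proportional to $\exp\big(-|z-\sqrt{\alpha_t}\,y|^2/(2(1-\alpha_t))\big)$. Bayes' rule gives
$$
\mathbb E[Y\mid x,z]=\frac{f_1(x,z)}{a-\tilde h(x,z)},\qquad f_1=\pi_z\big(y\,f(x,y)\big),\qquad \tilde h=\pi_z\big(h(x,y)\big),
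$$
with $|\tilde h|\le1$. The measures $\pi_z$ form an exponential family with bounded sufficient statistic. Hence $|\partial_z^{\mathbf j}\pi_z(\psi)|\le C_{\mathbf j}\|\psi\|_\infty$ for every multi-index $\mathbf j$, uniformly in $z$.

**Part 1.** Fix $s\in(2\gamma,2\gamma^*)$ with $s>0$. Take $g$ from Proposition 1 for the function $1/(a-\cdot)$, with $T=\sqrt n$. Then $f_1g(\tilde h)$ is uniformly within $Cn^{-s/2}$ of the conditional mean.

Insert the Fourier representation of $h$. Each coordinate of $f_1\tilde h^j$ becomes a superposition of functions $e^{i\omega\cdot x}U(z)$, with mass at most $CM^j$ and $\omega$-moment at most $C(j+1)M^j$. Each $U$ is a product of $j+1$ factors $\pi_z(\psi)$ with $|\psi|\le1$. So $\|U\|_{C^{\ell+2}}\le C(j+1)^{\ell+2}$.

Put $r=1+\log n$. Multiply $U$ by a smooth cutoff with uniformly bounded derivatives that equals $1$ on $[-r,r]^\ell$ and vanishes outside $[-r-1,r+1]^\ell$. The Fourier transform of the product is at most $Cr^\ell(j+1)^{\ell+2}(1+|\zeta|)^{-\ell-2}$. On $K=\Omega_d\times[-r,r]^\ell$, each coordinate of $f_1g(\tilde h)$ therefore has
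$$
V\le Cr^{\ell+1}\sum_j(j+1)^{\ell+3}|g_j|M^j\le Cr^{\ell+1}n^{(1-s)/2}.
$$
The linear part of $f_\rho$ adds $O(r)$ to $V$.

Apply (1) coordinatewise under the law of $(X,Z_t)$ conditioned on $K$. The error on $K$ is at most $Cr^{\ell+1}n^{-s/2}\le C'n^{-\gamma}$. The network is globally bounded by $Cn$, $f_\rho$ grows at most linearly, and $Z_t$ has Gaussian tails. So the complement of $K$ contributes $O(n^2e^{-cr^2})$ to the risk, which is negligible.

**Part 2.** Fix $\gamma'\in(\gamma^*,\min(\gamma,\frac12))$, and take $a_1,H,\mu$ from (12) for this exponent. Choose $\tau\in(0,1)$ with $(a+\tau)/(1-\tau)\le a_1$, and set
$$
h(x,y)=(1-\tau)H(x)-\tau\sin y_1\in\mathcal H_{d+\ell}(M,L+1).
$$
Then
$$
\mathbb E[Y_1\mid x,z]=\pi_z(y_1)+\frac{\tau\operatorname{Cov}_{\pi_z}(y_1,\sin y_1)}{1-\tau}\cdot\frac1{a_z-H(x)},\qquad a_z=\frac{a+\tau\pi_z(\sin y_1)}{1-\tau}\in[a,a_1].
$$
The covariance is continuous in $z$, and it is positive because the sine is increasing on $I$. It is therefore bounded below on $|z|\le1$. The conditional density of $Z_t$ given $X=x$ is also bounded below there, uniformly in $x$ and $n$.

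For fixed $z$, the function $x\mapsto\phi_1(x,z)$ lies in $\mathcal R_n$. This class is closed under scaling and under adding constants. Applying (12) at each $z$ and integrating over $|z|\le1$ gives $\mathcal E_t(\phi)\ge cn^{-2\gamma'}\ge n^{-2\gamma}$ for large $n$.

**Part 3.** The estimate in part 1 gives $V\le Cr^{\ell+1}$ on $K$ for $\tilde h$ and for each coordinate of $f_1$ and $z$. Approximate these functions in the first layer using (1). The outputs are bounded by $Cr^{\ell+1}$.

As in the proof of Theorem 1(3), each coordinate of $f_\rho$ is a linear function of $z$ plus a fixed $C_c^\infty$ function of $(f_1,\tilde h)$. This outer function is Lipschitz and has $V\le Cr^{\ell+1}$ on a box containing the first-layer outputs. A second application of (1) gives total error at most $Cr^{\ell+1}n^{-1/2}$ on $K$. The complement of $K$ is handled as in part 1. ∎
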